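# Deterministic and Randomized Protocols in Distributed Convex Optimization with Many Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing an average of convex losses held by $m$ clients is a basic task of distributed learning. In dimension $d$, the cutting-plane protocol of Tsitsiklis and Luo (1987) reaches accuracy $\varepsilon$ with $O(md^2\log^2(d/\varepsilon))$ bits. The known lower bound charges each client only about $d\log(1/\varepsilon)$ bits. In this paper, we close this gap for deterministic protocols, up to a factor $\log d$, when $m\ge d$ and $\varepsilon$ is polynomially small. We show that $\Omega(md^2\log(1/\varepsilon))$ bits are necessary, even for least squares, and that $O(md^2\log d\,\log(1/\varepsilon))$ bits are sufficient for all Lipschitz convex losses. We then give a randomized protocol for the same class that uses $\tilde O(md^{7/4}+\mathrm{poly}(d))$ bits. With many clients, randomization therefore lowers the communication complexity of general convex optimization by a polynomial factor.

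## 1 Introduction

We consider the problem of minimizing an average of convex functions with as little communication as possible. There are $m$ clients, each joined to a server by a private link. Client $i$ holds a convex $1$-Lipschitz function $f_i$ on the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. The server must output $\hat x\in\mathbb B$ such that

$$
F(\hat x)\le F^\star+\varepsilon,\qquad F\triangleq\frac1m\sum_{i\in[m]}f_i,\qquad F^\star\triangleq\min_{\mathbb B}F. \tag{1}
$$

In federated learning, $f_i$ is the empirical risk on the data of client $i$.

We use the standard *coordinator model*. At each step the server selects a client and either sends it a bit or receives a bit from it. A client's bit depends only on its input, on the history of its own link and, in a randomized protocol, on random coins. Computation and the number of rounds are unrestricted. The cost is the worst-case total number of bits. We write $\mathsf D(m,d,\varepsilon)$ for the least cost of a deterministic protocol. We write $\mathsf R(m,d,\varepsilon)$ for the least cost of a randomized protocol that succeeds with probability $0.9$ on every input.

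Tsitsiklis and Luo (1987) posed the question of determining this cost, for deterministic protocols between two processors. Their protocol runs the center-of-gravity method for $O(d\log(1/\varepsilon))$ rounds and exchanges a quantized subgradient in each round. With $m$ clients it costs $\tilde O(d^2)$ bits per client. The lower bound of Alistarh and Korhonen (2021) gives $\tilde\Omega(d)$ bits per client, which is the price of one vector. So it has been unclear whether a typical client must exchange one vector or $d$ of them.

One obstacle to a better lower bound is that solutions can be cheap to check. For example, a client can confirm that a point nearly solves its linear equations after receiving $\tilde O(d)$ bits. A lower bound has to show that the server is forced into $d$ different checks with most clients.

An upper bound faces a different obstacle. At high accuracy a few clients may determine the minimizer, and a uniform sample of clients will miss them.

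**Notation.** We let $[m]=\{1,\dots,m\}$, take logarithms in base two, and set $L=\log(md/\varepsilon)$. We assume $d\ge2$ and $\varepsilon\le1/2$. A tilde hides powers of $L$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The standard basis vectors are $e_j$.

**Our contributions.** We prove one lower bound and give two protocols. Table 1 compares them with earlier bounds.

1. **(Deterministic lower bound)** For $m\ge d$, every deterministic protocol uses $\Omega(md^2\log(1/\varepsilon))$ bits (Theorem 1). The hard instances are least-squares problems, for which this is tight up to a constant.
2. **(Deterministic upper bound)** The protocol DigitCut matches this bound up to a factor $\log d$ for all Lipschitz convex losses (Theorem 2).
3. **(Randomized upper bound)** The protocol GaussPath uses $\tilde O(d^{7/4})$ bits per client, plus a term that depends on $m$ only through $L$ (Theorem 3). It needs no smoothness or other structure.

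| Source | Protocols | Bound |
|---|---|---|
| Tsitsiklis and Luo (1987), run with $m$ clients | deterministic | $O(md^2L^2)$ |
| Alistarh and Korhonen (2021) | randomized | $\Omega(mdL)$ |
| Theorem 1 | deterministic | $\Omega(md^2L)$ |
| Theorem 2 | deterministic | $O(md^2L\log d)$ |
| Theorem 3 | randomized | $O(md^{7/4}L^7)+\mathrm{poly}(d,L)$ |

*Table 1: Bits needed for problem (1), when $m\ge d\ge64$ and $2^{-2^d}\le\varepsilon\le(md)^{-36}$.*

**Organization.** Related work is discussed next. Section 2 gives the lower bound. Section 3 gives the two protocols and compares them. All proofs are in Appendices A and B.

### 1.1 Related Works

**Lower bounds.** Arjevani and Shamir (2015) prove an $\Omega(d^2)$ bound for one-round protocols. Basu et al. (2025) prove lower bounds when information arrives through binary first-order oracles. We restrict neither the rounds nor the form of the messages.

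The closest result to Theorem 1 is that of Vempala et al. (2020). They show that solving linear systems *exactly* takes $\Omega(md^2)$ bits deterministically, and that randomization helps. An exact solution can itself take $\Omega(d^2)$ bits to write down. An approximate solution takes only $O(dL)$ bits, so their bound does not apply to (1).

**Protocols.** Ghadiri et al. (2024) give randomized protocols whose cost per client is nearly linear in $d$ for least squares. For well-conditioned linear programs with polynomially many constraints, their cost per client is about $d^{3/2}$. For general nonsmooth functions of all $d$ coordinates, their bound remains quadratic in $d$ per client.

**Techniques.** Our adversary retires coordinates one at a time, as in the simulation argument of Raz and McKenzie (1999). DigitCut uses differential coding of gradients (Tsitsiklis and Luo, 1987) and rounds cuts in the geometry of the current body (Vempala et al., 2020).

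GaussPath combines annealing (Kalai and Vempala, 2006) with the Gaussian variational objective, whose optimality conditions and convexity are known (Opper and Archambeau, 2009; Challis and Barber, 2013). It selects clients by sensitivity sampling (Langberg and Schulman, 2010). Lemma 2 is a Gaussian analogue of the subspace sampling theorem of Klartag and Regev (2011), which also rests on hypercontractivity.

## 2 Lower Bound for Deterministic Protocols

**Theorem 1 (Deterministic lower bound).** *Let $m\ge32$, $d\ge64$ and $\varepsilon\le(md)^{-36}$. Then*

$$
\mathsf D(m,d,\varepsilon)=\Omega\big(md\min\{m,d\}\log(1/\varepsilon)\big).
$$

*This holds even if every $f_i$ has the form $\|A_ix-b_i\|^2$.*

A client can send the coefficients of a $1$-Lipschitz quadratic, to sufficient precision, with $O(d^2L)$ bits. So for $m\ge d$ the deterministic complexity of least squares is $\Theta(md^2\log(1/\varepsilon))$.

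To describe the hard instances, let

$$
q=\lfloor\varepsilon^{-1/36}\rfloor\ge md,\qquad n=\lfloor\min\{d/2,\,m/8\}\rfloor,\qquad k=\lceil d/2\rceil .
$$

For $x\in\mathbb B$, let $(z,w)\in\mathbb R^n\times\mathbb R^k$ be $q^2$ times the first $n+k$ coordinates of $x$. Each client holds a matrix $X\in\{0,\dots,q-1\}^{k\times n}$ and the loss

$$
f_X(x)=q^{-9}\Big(\|Xz-w\|^2+\big(\textstyle\sum_b z_b-1\big)^2\Big). \tag{2}
$$

The adversary first gives the same matrix $Y$ to every client. While the protocol runs, it changes the inputs of a few clients, which become *used*. It also declares some columns *dead*. The other columns are *live*.

**Definition 1 (Switch).** A *switch* for a live column $b$ is a pair $(i,X)$ such that:

- client $i$ is unused;
- $X$ is consistent with the history of link $i$;
- $b$ is the only live column in which $X$ differs from $Y$.

Its *vector* $\rho\in\mathbb R^n$ is the first row of $X-Y$ with a nonzero $b$-th entry, divided by that entry. To *apply* the switch is to give $X$ to client $i$.

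Applying a switch does not change the communication so far. Let $Q$ be the sum of $\rho\rho^\top$ over the applied switches, viewed as a matrix indexed by the dead columns.

> **Algorithm 1: Adversary($Y$)**
>
> Give $Y$ to all clients and mark all switches. While at least two columns are live, repeat:
>
> 1. Suppose a live column $b$ has a marked switch and an unmarked switch, at different clients, whose vectors satisfy $(\rho-\rho')^\top Q^{-1}(\rho-\rho')>q^{16}$. Then apply both, declare $b$ dead, and start the next iteration.
> 2. Mark all switches. If a live column $b$ has switches at fewer than $m/2$ clients, apply one of them, declare $b$ dead, and start the next iteration.
> 3. Let the protocol communicate one bit, or halt if it has finished.

When Step 2 kills a column, many links have already revealed enough to recover that column from the other live columns. This forces long histories on those links.

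In exact arithmetic, Step 2 alone would suffice, because the applied switches form a triangular system that forces the dead coordinates of $z$ to vanish. However, a triangular system can be exponentially ill-conditioned, so an approximate solution could escape. Step 1 prevents this, and a determinant argument shows that it is needed only $n/4$ times. The proof is in Appendix A.

## 3 Protocols for General Convex Losses

Both protocols start with the same local step. Client $i$ subtracts $f_i(0)$ and replaces $f_i$ by $x\mapsto\min_{y\in\mathbb B}\{f_i(y)+2\|x-y\|\}$. The new function is convex and $2$-Lipschitz on $\mathbb R^d$, agrees with the old one on $\mathbb B$, and is within $3$ of $2\|x\|$ everywhere. Projection onto $\mathbb B$ does not increase its value. It is therefore enough to minimize over $\mathbb R^d$ and project at the end. We fix a minimizer $x^\star\in\mathbb B$.

### 3.1 DigitCut

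A cutting plane requires only the direction of the average subgradient, which takes $O(d\log d)$ bits. The difficulty is that the clients' subgradients may nearly cancel, so that their leading digits are useless. Convexity lets us predict these leading digits from an earlier round.

Set $\gamma=1/(400d^2)$ and $\varepsilon_0=\varepsilon/(100d^2)$. In the subroutine `Average`, client $i$ has a vector $v_i$ with at most $2d$ coordinates. It also has a prediction $p_i$ that the server knows.

> **Algorithm 2: DigitCut**
>
> `Average`$(\{v_i\},\{p_i\})$
>
> 1. Client $i$ sends the least power of two $M_i\ge\max\{\|v_i-p_i\|_\infty,\varepsilon_0\}$. The server returns the least power of two $M\ge\frac1m\sum_iM_i$.
> 2. Each client sends $v_i-p_i$ rounded down to multiples of $M$. It then sends one more binary digit per coordinate in each pass.
> 3. Let $\hat v_i$ be the resulting estimate of $v_i$, and let $\hat v$ be their mean. Return $\hat v$ once the resolution is at most $\gamma\max\{\|\hat v\|_\infty,\varepsilon_0\}$.
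>
> `Init`: Set $K_1=2\mathbb B$.
>
> `Round`$(t)$
>
> 1. Let $c$ and $A^2$, with $A\succ0$, be the mean and covariance of the uniform distribution on $K_t$. Set $h_j=Ae_j/10$.
> 2. Let $u<t$ be the round with the least $\hat S_u$. Define $a_i$ by requiring that $\langle a_i,h_j^{(u)}\rangle$ equal the estimate of $f_i(c^{(u)}+h_j^{(u)})-f_i(c^{(u)})$ from round $u$, for all $j$. If $t=1$, set $a_i=0$.
> 3. `Average` the vectors $(f_i(c\pm h_j)-f_i(c))_{\pm,j}$, with predictions $\pm\langle a_i,h_j\rangle$. Let $\hat S_t$ be the $\ell_\infty$ norm of the result. If $\hat S_t\le\varepsilon_0$, output $c$.
> 4. Let $p$ be the point $c\pm h_j$ with the largest estimate. Client $i$ picks $g_i\in\partial f_i(p)$. `Average` the vectors $(\langle g_i,h_j\rangle)_j$, with predictions $\langle a_i,h_j\rangle$.
> 5. Send every client a unit vector $\hat g$ within $1/(20(d+1))$ of the direction of the result. Set $K_{t+1}=\{c+Ay\in K_t:\langle\hat g,y\rangle\le1/5\}$.

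**Theorem 2 (Cost of DigitCut).** *Algorithm 2 is deterministic and solves (1) with $O\big(mdL\,(d\log d+\log L)\big)$ bits.*

The proof is in Appendix B.1.

### 3.2 GaussPath

To beat the deterministic bound, we contact a typical client only $\tilde O(d^{3/4})$ times. For a nondegenerate Gaussian distribution $\nu$, define

$$
\Phi_\beta(\nu)=\beta\,\mathbb E_\nu F-\tfrac12\ln\det\mathrm{Cov}(\nu).
$$

The server tracks the minimizer of $\Phi_\beta$ as $\beta$ grows.

In this subsection each $f_i$ is further replaced by its Moreau envelope with parameter $\varepsilon/8$. This lowers its values by at most $\varepsilon/4$, keeps it convex and $2$-Lipschitz, and makes its gradient $(8/\varepsilon)$-Lipschitz. The symbols $F$ and $F^\star$ now refer to the smoothed functions.

We use local coordinates around $\nu=\mathcal N(\mu,AA^\top)$. Let $\theta=(v,E)$, where $E$ is symmetric and $I+E\succ0$. We write

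$$
\nu_\theta=\text{law of }\ \mu+A\big(v+(I+E)\xi\big),\quad \xi\sim\mathcal N(0,I),\qquad |\theta|^2=\|v\|^2+\|E\|_F^2 .
$$

Every nondegenerate Gaussian has this form, and $\theta\mapsto\Phi_\beta(\nu_\theta)$ is convex.

Let $C_0\ge1$ be the universal constant of Lemma 7, and let $C_1$ be a sufficiently large constant. The parameters are

$$
\Lambda=\lceil C_1L\rceil,\quad r=\frac1{40C_0\Lambda},\quad \kappa=5C_0\Lambda\sqrt d,\quad \zeta=\frac{r^2}{128\kappa},\quad \delta=\frac r{64\sqrt{\kappa d}} .
$$

**Lemma 1 (Stability of the path).** *Let $\zeta/8\le\beta\le12d/\varepsilon$, and suppose $\Phi_\beta(\nu)\le\min\Phi_\beta+\zeta$. Then:*

1. *$\mathbb E_\nu F-F^\star\le3d/\beta$;*
2. *the mean and covariance of $\nu$ have norm at most $\mathrm{poly}(d,\Lambda)$;*
3. *$\Phi_{(1+\delta)\beta}$ has a minimizer $\nu_\theta$ with $|\theta|\le5r$.*

The server thus needs a model of $F$ only for Gaussians close to $\nu$. It builds one from the average tangent plane, together with a sample of clients weighted by how far they are from their own tangent planes under $\nu$.

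A client cannot compute its weight directly, since receiving $A$ would cost $d^2$ numbers. A few samples from $\nu$ do not suffice either, since the weight may come from a rare event. However, the client can evaluate its function on all signed sums of those samples, and this is enough.

**Lemma 2 (Expectations from a few samples).** *Let $\varphi\ge0$ satisfy $\|\varphi\|_{L^2(\nu)}\le2^\Lambda\,\mathbb E_\nu\varphi$. Let $R=16\Lambda^2$, and let $Z\in\mathbb R^{d\times R}$ have independent standard Gaussian entries. Then*

$$
\hat\sigma(\varphi,Z)=2^{-R}\sum_{s\in\{\pm1\}^R}\varphi\big(\mu+AZs/\sqrt R\big)
$$

*has mean $\mathbb E_\nu\varphi$, and it is at least $\frac12\mathbb E_\nu\varphi$ with probability at least $1/12$.*

The protocol uses integers $J=O(L)$ and $N=\mathrm{poly}(d,L)$, which are fixed in Appendix B.4.

> **Algorithm 3: GaussPath**
>
> `Init`: Set $\beta=\zeta/8$. Let $\nu$ minimize $\Phi_\beta$ with $F(x)$ replaced by $2\|x\|$.
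>
> `Step`, repeated while $\beta<6d/\varepsilon$. Write $\nu=\mathcal N(\mu,AA^\top)$ and $\beta'=(1+\delta)\beta$.
>
> 1. Send every client $\mu$ and $AZ_1,\dots,AZ_J$, for independent matrices $Z_j$ as in Lemma 2.
> 2. Client $i$ sets $\varphi_i(x)=1+\beta'\big(f_i(x)-f_i(\mu)-\langle\nabla f_i(\mu),x-\mu\rangle\big)$. It returns $\nabla f_i(\mu)$ and $\tau_i=\lceil3\sum_j\hat\sigma(\varphi_i,Z_j)\rceil$.
> 3. Draw clients $i_1,\dots,i_N$ independently, with probabilities proportional to $\tau_i$, and send them $A$. Let $\bar\tau=\frac1m\sum_i\tau_i$.
> 4. Run DigitCut with these clients to minimize, over $|\theta|\le5r$ and within $\zeta/4$,
> $$\hat\Phi(\theta)=\beta'\langle\nabla F(\mu),Av\rangle-\ln\det(I+E)+\frac{\bar\tau}N\sum_{l=1}^N\frac{\mathbb E_{\nu_\theta}\varphi_{i_l}}{\tau_{i_l}} .$$
> 5. Set $\nu\leftarrow\nu_\theta$ and $\beta\leftarrow\beta'$.
>
> `Output`: the mean of $\nu$.

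**Theorem 3 (Cost of GaussPath).** *With probability at least $0.9$, Algorithm 3 solves (1) with $O(md^{7/4}L^7)+\mathrm{poly}(d,L)$ bits.*

The proofs for this subsection are in Appendices B.2–B.4.

### 3.3 Benefit of Randomization

Combining the three theorems gives the following.

**Corollary 1.** *Let $m\ge d\ge64$ and $2^{-2^d}\le\varepsilon\le(md)^{-36}$. Then*

$$
\Omega\big(md^2\log(1/\varepsilon)\big)\le\mathsf D(m,d,\varepsilon)\le O\big(md^2\log d\,\log(1/\varepsilon)\big).
$$

*Moreover, there is a constant $C$ such that, for $m=d^C$ and $\varepsilon=(md)^{-36}$,*

$$
\mathsf D(m,d,\varepsilon)\big/\mathsf R(m,d,\varepsilon)=\Omega\big(d^{1/4}/\log^6d\big).
$$

Both costs in this ratio are worst-case costs over all Lipschitz convex losses. In particular, no choice of hard instances can extend Theorem 1 to randomized protocols.

## 4 Conclusion

For $m\ge d$, we determined the deterministic communication complexity of high-accuracy convex optimization up to a factor $\log d$. We also showed that randomized protocols are polynomially cheaper when $m$ is a large enough polynomial in $d$. Our deterministic bounds do not match when $m\ll d$, and we have not tried to make the protocols computationally efficient. We also do not determine the randomized cost per client, which for many clients lies between $\tilde\Omega(d)$ and $\tilde O(d^{7/4})$.

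## A Proofs for Section 2

We have $n\ge4$ and $k\ge32$. The map $(z,w)\mapsto(Xz-w,\sum_bz_b)$ has operator norm at most $qd\le q^2$. Hence the gradient of (2) on $\mathbb B$ has norm at most $2q^{-9}q^4(q^4+1)\le1$, and the inputs are admissible.

Suppose the matrices $X_1,\dots,X_m$ all agree with $Y$ in some column $b$. Then $(z,w)=(e_b,Ye_b)$ comes from a point of $\mathbb B$ and has loss zero. Since $m\varepsilon q^9\le q^{-26}$, every correct output satisfies

$$
\|X_iz-w\|\le\eta\ \text{ for all }i,\qquad \Big|\sum_bz_b-1\Big|\le\eta,\qquad\text{where }\eta=q^{-13}. \tag{3}
$$

Fix a correct deterministic protocol.

### A.1 Properties of the Adversary

**Lemma 3.** *Throughout Algorithm 1, every live column has marked switches at two or more clients, and $Q$ is positive definite. Step 1 kills at most $n/4$ columns.*

*Proof.* At the start, and whenever Step 3 is reached, every live column has marked switches at $m/2$ or more clients. Before Step 3 is reached again, one link carries a bit and at most $2n$ clients are used. A switch for $b$ remains a switch when another column dies. So marked switches remain at $m/2-1-2n\ge2$ or more clients.

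The vector of a switch for $b$ has entry $1$ at $b$ and vanishes on the other live columns. Take the Schur complement of the $(b,b)$ entry of the updated $Q$. After Step 2 this entry is $1$ and the complement is the old $Q$, so $\det Q$ is unchanged. After Step 1 the entry is $2$ and the complement is $Q+\frac12(\rho-\rho')(\rho-\rho')^\top$. So $\det Q$ is multiplied by

$$
2+(\rho-\rho')^\top Q^{-1}(\rho-\rho')>q^{16}.
$$

The empty matrix has determinant $1$, so $Q$ stays positive definite. Finally, $\operatorname{tr}Q\le2n\cdot nq^2\le q^4$ gives $\det Q\le q^{4n}$. Step 1 therefore kills at most $n/4$ columns. ∎

**Lemma 4.** *The protocol does not halt while two or more columns are live.*

*Proof.* Suppose it halts with output $(z,w)$. All current inputs agree with $Y$ on the live columns, so (3) holds. Some client is unused and holds $Y$, so $\|(X_i-Y)z\|\le2\eta$ for every $i$. The vector of a switch is a row of $X-Y$ divided by a nonzero integer. Hence every applied switch satisfies

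$$
|\langle\rho,z\rangle|\le2\eta. \tag{4}
$$

Inequality (4) also holds for every switch that exists at the moment of halting. Applying such a switch leaves the output unchanged, and all inputs still share another live column.

By (4), at every earlier time $z^\top Qz\le8n\eta^2$, where $z$ is restricted to the columns dead at that time. Consider two switches for the same column with $(\rho-\rho')^\top Q^{-1}(\rho-\rho')\le q^{16}$. By Cauchy–Schwarz,

$$
|\langle\rho-\rho',z\rangle|\le q^8\sqrt{8n}\,\eta\le q^{-4}. \tag{5}
$$

We claim that a switch for $b$ that is first marked when $j$ columns are dead satisfies

$$
|\langle\rho,z\rangle-z_b|\le jq^{-4}. \tag{6}
$$

For $j=0$ we have $\rho=e_b$. For $j>0$, note that new switches appear only when a column dies. So when a new switch is marked, all previously marked switches were first marked with fewer than $j$ dead columns. By Lemma 3, one of these is a current switch for $b$ at a different client. Step 1 did not apply, so (5) holds for this pair. This proves (6) by induction.

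Every dead column was killed by applying a marked switch. Every live column has a marked switch at the moment of halting. So (4) and (6) give $|z_b|\le nq^{-4}+2\eta$ for all $b$. Then $|\sum_bz_b|<1/2$, which contradicts (3). ∎

### A.2 Proof of Theorem 1

Suppose the protocol always uses at most $\frac1{32}mnk\log q$ bits. Fix $Y$ and run Algorithm 1. By Lemmas 3 and 4, Step 2 kills at least $n-1-n/4\ge n/2$ columns.

Let $C_i$ be the number of bits on link $i$ when the adversary stops. If client $i$ is never used, let $J_i$ be the set of columns killed by Step 2 for which $i$ had no switch at the time of the kill. For used clients, let $J_i=\emptyset$.

Each column killed by Step 2 lies in at least $m/2-2n\ge m/4$ of these sets. Therefore $\sum_i|J_i|\ge mn/8$. By averaging, some client $i$ satisfies

$$
2C_i\le\big(|J_i|-n/16\big)\,k\log q. \tag{7}
$$

This client is never used, since (7) forces $J_i\ne\emptyset$.

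Order the columns by putting the surviving column first and the others in reverse order of death. We claim that $Y$ is determined by the following data: the index $i$, this order, the set $J_i$, the history of link $i$, and the columns of $Y$ outside $J_i$.

To see this, recover the columns in order. Let $b\in J_i$. Take any $X$ that is consistent with the history of link $i$ and agrees with $Y$ on the columns before $b$. One exists, since $Y$ qualifies. The columns before $b$ are exactly the other columns that were live when $b$ died. If $X$ differed from $Y$ in column $b$, then $(i,X)$ would have been a switch for $b$ at that time. So column $b$ of $X$ equals column $b$ of $Y$.

Counting the direction of each bit, there are at most $2\cdot4^\ell$ histories of length at most $\ell$. By (7), the number of possible descriptions is at most

$$
m\cdot n!\cdot2^n\cdot2q^{nk-nk/16}\le q^{n+1}\,q^{nk-nk/16}<q^{nk},
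$$

where we used $k\ge32$. But there are $q^{nk}$ matrices $Y$, a contradiction. The protocol must therefore use more than $\frac1{32}mnk\log q=\Omega(md\min\{m,d\}\log(1/\varepsilon))$ bits. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 2

We use two facts about a convex body $K$ whose uniform distribution has mean $0$ and covariance $I$.

- $\mathbb B\subseteq K\subseteq(d+1)\mathbb B$ (Kannan et al., 1995).
- A halfspace containing a point of norm $t$ contains at least a fraction $1/e-t$ of the volume of $K$ (Bertsimas and Vempala, 2004).

**Lemma 5.** *Let $\bar v=\frac1m\sum_iv_i$ and $\Delta=\frac1m\sum_i\|v_i-p_i\|_\infty$, and suppose $\Delta\le2^{O(L)}$. Then `Average` costs*

$$
O\Big(m\log L+md\log d+md\log\Big(2+\frac\Delta{\max\{\|\bar v\|_\infty,\varepsilon_0\}}\Big)\Big)\ \text{bits}.
$$

*Proof.* The exponents take $O(\log L)$ bits each. The first rounded vectors take $O(d\sum_i\log(2+M_i/M))=O(md)$ bits, because $\sum_iM_i\le mM$. Each later pass takes $O(md)$ bits and halves the resolution. The resolution starts at $M\le4(\Delta+\varepsilon_0)$. The stopping rule holds once it is at most $\frac\gamma2\max\{\|\bar v\|_\infty,\varepsilon_0\}$. ∎

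**Correctness and number of rounds.** Let $S_t=\max_{\pm,j}F(c\pm h_j)-F(c)$. By convexity, $S_t$ is the $\ell_\infty$ norm of the true mean in Step 3. Every $g\in\partial F(c)$ satisfies $|\langle g,h_j\rangle|\le S_t$. If $x^\star\in K_t$, then $c-x^\star$ is a combination of the $h_j$ whose coefficients have $\ell_1$ norm at most $10\sqrt d(d+1)$. Hence

$$
F(c)-F^\star\le20d^{3/2}S_t. \tag{8}
$$

If the protocol stops, then $S_t\le2\varepsilon_0$, and (8) shows that the output is correct.

Otherwise $|\hat S_t-S_t|\le\gamma\hat S_t$, and the point $p$ satisfies $F(p)-F(c)\ge S_t/2\ge\varepsilon_0/4$. Let $\bar g=\frac1m\sum_ig_i$, and let $\bar v'=A\bar g/10$ be the true mean in Step 4. Then

$$
\|\bar v'\|_\infty\ge\langle\bar g,p-c\rangle\ge S_t/2 .
$$

So Step 4 has $\ell_\infty$ error at most $4\gamma\|\bar v'\|_\infty$. It follows that $\hat g$ is within $8\gamma\sqrt d+\frac1{20(d+1)}\le\frac1{10(d+1)}$ of $\bar v'/\|\bar v'\|$.

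Take $x=c+Ay\in K_t$ with $F(x)\le F(p)$. Then $\langle\bar g,x-p\rangle\le0$, which gives $\langle\bar v'/\|\bar v'\|,y\rangle\le1/10$. Since $\|y\|\le d+1$, we get $\langle\hat g,y\rangle\le1/5$, so $x\in K_{t+1}$.

By induction, every $K_t$ contains the ball of radius $\varepsilon_0/8$ around $x^\star$. Each cut removes at least a fraction $1/e-1/5>1/6$ of the volume. So there are $O(dL)$ rounds.

**Lemma 6.** *In a round $t>1$, the quantity $\Delta$ is at most $\mathrm{poly}(d)(S_t+S_u)$ in Step 3. In Step 4 it is at most $\mathrm{poly}(d)(S_t+S_u)+\|\bar v'\|_\infty$.*

*Proof.* Let $V$ be the list of the $4d$ points $c\pm h_j$ from rounds $u$ and $t$, and let $o$ be their average. Choose $s_i\in\partial f_i(o)$, and set

$$
D_i(x)=f_i(x)-f_i(o)-\langle s_i,x-o\rangle,\qquad\omega_i=\sum_{x\in V}D_i(x).
$$

Then $0\le D_i\le\omega_i$ on the convex hull of $V$. The linear terms cancel in the sum over $V$, so (8) gives

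$$
\bar\omega\triangleq\frac1m\sum_i\omega_i=\sum_{x\in V}\big(F(x)-F(o)\big)\le84d^{5/2}(S_t+S_u).
$$

In both rounds,

$$
|f_i(c\pm h_j)-f_i(c)\mp\langle s_i,h_j\rangle|\le\omega_i. \tag{9}
$$

Applied to round $u$, this gives $|\langle a_i-s_i,h^{(u)}_j\rangle|\le\omega_i+S_u$.

In round $t$ we have $c\pm Ae_j\in K_t\subseteq K_u$, so $\|(A^{(u)})^{-1}Ae_j\|\le d+1$. Thus $h_j$ is a combination of the vectors $h_l^{(u)}$ whose coefficients have $\ell_1$ norm at most $2d^{3/2}$. Therefore

$$
|\langle a_i-s_i,h_j\rangle|\le2d^{3/2}(\omega_i+S_u). \tag{10}
$$

Averaging (9) and (10) over $i$ proves the claim for Step 3.

For Step 4, write $p=c+h$. Since $g_i-s_i\in\partial D_i(p)$, we have $\langle g_i-s_i,\pm h_j-h\rangle\le\omega_i$. Equivalently,

$$
\max_j|\langle g_i-s_i,h_j\rangle|\le\omega_i+\langle g_i-s_i,h\rangle .
$$

By (9) and $F(p)\ge F(c)$, the mean of $\langle s_i,h\rangle$ is at least $-\bar\omega$. So the right side has mean at most $2\bar\omega+\|\bar v'\|_\infty$. Adding (10) completes the proof. ∎

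**Total cost.** The first and last rounds cost $O(mdL)$ bits each. By Lemmas 5 and 6, every other round costs

$$
O\big(m\log L+md\log d+md\max\{0,\log(\hat S_u/\hat S_t)\}\big)
$$

bits, including the messages that announce $p$ and $\hat g$. Since $\hat S_u$ is the running minimum, the terms $\max\{0,\log(\hat S_u/\hat S_t)\}$ sum to at most $\log(\hat S_1/\varepsilon_0)=O(L)$. Summing over the $O(dL)$ rounds proves the theorem. ∎

### B.2 Proof of Lemma 2 and a Change of Measure

We use two standard forms of Gaussian hypercontractivity (O'Donnell, 2014, Chapters 9–11). Norms are taken under the standard Gaussian measure.

- If $\xi,\xi'$ are $\varrho$-correlated standard Gaussian vectors, then $\mathbb E\,\varphi(\xi)\varphi(\xi')\le\|\varphi\|_{1+|\varrho|}^2$.
- If $P$ is a polynomial of degree at most two and $p\ge2$, then $\|P\|_p\le p\|P\|_2$.

By an affine change of variables, we may take $\nu=\mathcal N(0,I)$ in this subsection. Write $\sigma=\mathbb E_\nu\varphi$. If $\varphi\ge0$ and $\|\varphi\|_2\le2^\Lambda\sigma$, interpolation between $L^1$ and $L^2$ gives

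$$
\|\varphi\|_{1+t}\le2^{2\Lambda t/(1+t)}\sigma\qquad(0\le t\le1). \tag{11}
$$

*Proof of Lemma 2.* Each vector $Zs/\sqrt R$ is standard Gaussian, so $\mathbb E\hat\sigma=\sigma$. Two such vectors have correlation $\varrho=\langle s,s'\rangle/R$. By hypercontractivity, (11) and Hoeffding's lemma,

$$
\mathbb E\hat\sigma^2\le\sigma^2\,\mathbb E_{s,s'}2^{4\Lambda|\varrho|}\le2\sigma^2\exp\Big(\frac{(4\Lambda\ln2)^2}{2R}\Big)\le3\sigma^2 .
$$

The Paley–Zygmund inequality gives $\Pr[\hat\sigma\ge\sigma/2]\ge1/12$. ∎

**Lemma 7.** *There is a universal constant $C_0\ge1$ with the following property. Let $\Lambda\ge2$, and let $\varphi\ge0$ satisfy $\|\varphi\|_{L^2(\nu)}\le2^\Lambda\mathbb E_\nu\varphi$. If $C_0\Lambda|\theta|\le1$, then*

$$
|\mathbb E_{\nu_\theta}\varphi-\mathbb E_\nu\varphi|\le C_0\Lambda|\theta|\,\mathbb E_\nu\varphi .
$$

*Proof.* The density of $\nu_\theta$ with respect to $\nu$ is $e^P$, where

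$$
P(y)=\tfrac12\|y\|^2-\tfrac12\|(I+E)^{-1}(y-v)\|^2-\ln\det(I+E).
$$

Write $(I+E)^{-2}=I-2E+W$, where $W$ has nuclear norm $O(\|E\|_F^2)$. Then

$$
P(y)=(y^\top Ey-\operatorname{tr}E)-\tfrac12y^\top Wy+\langle(I+E)^{-2}v,y\rangle+O(|\theta|^2).
$$

Hence $\|P\|_2\le C|\theta|$ for a universal constant $C$. For $C_0$ large enough,

$$
\|e^P-1\|_\Lambda\le\sum_{j\ge1}\frac{\|P\|_{j\Lambda}^j}{j!}\le\sum_{j\ge1}(eC\Lambda|\theta|)^j\le2eC\Lambda|\theta| .
$$

By (11), $\|\varphi\|_{\Lambda/(\Lambda-1)}\le4\sigma$. Hölder's inequality finishes the proof. ∎

### B.3 Proof of Lemma 1

**The exact minimizer.** We have $F(x)\ge2\|x\|-4$. So $\Phi_\beta$ tends to infinity when the mean or covariance grows, and when the covariance degenerates. It therefore has a minimizer $\nu^\star=\mathcal N(\mu,AA^\top)$. Define

$$
G(y)=\beta\big(F(\mu+Ay)-F^\star\big),\qquad\psi(v,E)=\mathbb E\,G\big(v+(I+E)\xi\big).
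$$

The gradient of $G$ is Lipschitz, so its Hessian exists almost everywhere and Gaussian integration by parts applies. Stationarity of $\psi-\ln\det(I+E)$ at $\theta=0$ gives

$$
\mathbb E\nabla G(\xi)=0,\qquad\mathbb E\,\nabla G(\xi)\xi^\top=\mathbb E\nabla^2G(\xi)=I. \tag{12}
$$

If $y^\star$ minimizes $G$, convexity gives $\mathbb EG(\xi)\le\mathbb E\langle\nabla G(\xi),\xi-y^\star\rangle=d$. Together with $F(x)\ge2\|x\|-4$ and $\beta\ge\zeta/8$, this shows that $\|\mu\|,\|A\|\le\mathrm{poly}(d,\Lambda)$.

For $C_1$ large enough, the functions $1+G$ and $1+u^\top\nabla^2G\,u$, for unit vectors $u$, then have $L^2$ norm at most $\mathrm{poly}(d,\Lambda)/\varepsilon^2\le2^\Lambda$. Both are at least $1$, so Lemma 7 applies to them. For $|\theta|\le r$ we obtain

$$
\psi(\theta)\le3d,\qquad\big\|\mathbb E\nabla^2G\big(v+(I+E)\xi\big)-I\big\|\le2C_0\Lambda|\theta|\le\tfrac1{20}. \tag{13}
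$$

**Growth around the minimizer.** Let $B(v,E)=\psi(v,E)-\psi(0,0)-\operatorname{tr}E$. This function is convex, and it is nonnegative by (12). Let $|\theta|\le r$. By Taylor's formula and (13), $B(v,0)\ge\|v\|^2/4$.

Write $H_t=\mathbb E\nabla^2G((I+tE)\xi)$. The matrix $E(I+tE)$ has nuclear norm at most $2\sqrt d\|E\|_F$ for $t\in[0,1]$. Integration by parts and (13) give

$$
B(0,E)=\int_0^1\Big(\operatorname{tr}\big(E(I+tE)H_t\big)-\operatorname{tr}E\Big)dt\le\Big(\tfrac12+4C_0\Lambda\sqrt d\Big)\|E\|_F^2\le\kappa\|E\|_F^2 .
$$

By convexity,

$$
B(v,E)\ge2B(v/2,0)-B(0,-E)\ge\|v\|^2/8-\kappa\|E\|_F^2 .
$$

We also have $B\ge B/(8\kappa)$ and $\operatorname{tr}E-\ln\det(I+E)\ge\|E\|_F^2/4$. Therefore

$$
\Phi_\beta(\nu^\star_\theta)-\Phi_\beta(\nu^\star)\ge\frac{\|E\|_F^2}8+\frac{\|v\|^2}{64\kappa}\qquad(|\theta|\le r). \tag{14}
$$

On the sphere $|\theta|=r$, the right side is at least $2\zeta$. By convexity in $\theta$, the given distribution is $\nu=\nu^\star_{\theta'}$ with $|\theta'|\le r$. Claims 1 and 2 now follow from (13) and the bounds on $\mu$ and $A$.

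**Increasing $\beta$.** Let $\beta'=(1+\delta)\beta$ and $|\theta|=r$. By (14),

$$
\begin{aligned}
\Phi_{\beta'}(\nu^\star_\theta)-\Phi_{\beta'}(\nu^\star)&=(1+\delta)\big(\Phi_\beta(\nu^\star_\theta)-\Phi_\beta(\nu^\star)\big)+\delta\ln\det(I+E)\\
&\ge\frac{\|E\|_F^2}8+\frac{\|v\|^2}{64\kappa}-2\delta\sqrt d\,\|E\|_F\\
&\ge\frac{r^2}{64\kappa}-16\delta^2d>0 .
\end{aligned}
$$

By convexity, $\Phi_{\beta'}$ has a minimizer $\nu^\star_{\theta''}$ with $|\theta''|\le r$.

It remains to write this minimizer in coordinates around $\nu$. The value of $|\theta|$ does not depend on which square root of the covariance we use, so we take $A(I+E')$. Then

$$
v=(I+E')^{-1}(v''-v'),\qquad I+E=(MM^\top)^{1/2},\qquad M=(I+E')^{-1}(I+E'').
$$

Since $r\le1/40$, both $\|v\|$ and $\|M-I\|_F$ are at most $2.1r$. Hence $\|E\|_F\le\|MM^\top-I\|_F\le4.4r$, and $|\theta|\le5r$. ∎

### B.4 Proof of Theorem 3

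There are $T=O(L/\delta)=O(d^{3/4}L^{5/2})$ steps. We first analyze the protocol with exact real messages and then account for rounding.

We maintain the invariant $\Phi_\beta(\nu)\le\min\Phi_\beta+\zeta$. It holds at the start, because $F$ is within $4$ of $2\|x\|$ and $8\beta=\zeta$. At the end, Lemma 1 and Jensen's inequality give $F(\mu)-F^\star\le\varepsilon/2$. Undoing the smoothing adds at most $\varepsilon/4$, so the output is correct.

**The weights.** Suppose the invariant holds before a step. We have $1\le\varphi_i(x)\le1+4\beta'\|x-\mu\|$. By Claim 2 of Lemma 1, $\|\varphi_i\|_{L^2(\nu)}\le2^\Lambda$ for $C_1$ large enough. So Lemmas 2 and 7 apply to $\varphi_i$. Let $\sigma_i=\mathbb E_\nu\varphi_i$. By Claim 1,

$$
\frac1m\sum_i\sigma_i=1+\beta'\big(\mathbb E_\nu F-F(\mu)\big)\le7d .
$$

Choose $J=O(L)$ with $(11/12)^J\le1/(100mT)$. By Lemma 2 and Markov's inequality, with probability at least $1-2/(100T)$,

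$$
\tau_i\ge\sigma_i\ \text{ for all }i,\qquad\bar\tau\le100T(21Jd+1)=\mathrm{poly}(d,L). \tag{15}
$$

**The model.** Condition on the weights, and assume (15). The expectation of $\hat\Phi(\theta)$ over the sampled clients equals $\Phi_{\beta'}(\nu_\theta)$ plus a constant that does not depend on $\theta$.

Each function $\theta\mapsto\mathbb E_{\nu_\theta}\varphi_i/\tau_i$ is convex. By Lemma 7, it takes values in $[0,3/2]$ on $|\theta|\le10r$. It is therefore $(1/r)$-Lipschitz on $|\theta|\le5r$.

This ball has dimension $O(d^2)$. Apply Hoeffding's inequality on a net of mesh $r\zeta/(32\bar\tau)$. For

$$
N\ge C\,(\bar\tau/\zeta)^2\,d^2\log(T\bar\tau/\zeta),
$$

with $C$ a universal constant, $\hat\Phi$ is within $\zeta/8$ of its expectation on the whole ball, except with probability $1/(100T)$. By (15), a fixed $N=\mathrm{poly}(d,L)$ suffices.

By Claim 3 of Lemma 1, the ball contains a minimizer of $\Phi_{\beta'}$. So Step 4 returns a distribution within $\zeta/2$ of the minimum, and the invariant is preserved.

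**Rounding.** The server aborts if an entry of some $Z_j$ exceeds $2^\Lambda$ in absolute value. Over the whole run, this has probability below $0.01$. All transmitted numbers then have magnitude $2^{O(L)}$.

We round $\mu$, $AZ_j$, $\nabla f_i(\mu)$ and the transmitted copy of $A$ to multiples of $2^{-C_2L}$. The server adopts the rounded $\mu$ as its mean, and it evaluates the log-determinant term itself without rounding. Each remaining quantity is $2^{O(L)}$-Lipschitz in the rounded values. For a large constant $C_2$, the objectives therefore change by at most $\zeta/16$, and each $\hat\sigma\ge1$ changes by at most $1/10$. The unused $\zeta/2$ in the invariant and the factor $3$ in $\tau_i$ absorb these errors, after doubling the bound on $\bar\tau$ in (15).

A union bound over the $T$ steps gives success probability at least $0.9$.

**Total cost.** In each step, every client exchanges $O(JRd)$ numbers of $O(L)$ bits, which is $O(dL^4)$ bits. Over all clients and steps, this is $O(md^{7/4}L^{13/2})$ bits.

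Steps 3 and 4 involve only $N$ clients. In Step 4 the server acts as one more client, holding the first two terms of $\hat\Phi$. That problem has dimension $O(d^2)$, and its terms are convex and $2^{O(L)}$-Lipschitz. After rescaling, Theorem 2 solves it with $\mathrm{poly}(d,L)$ bits. Multiplying by $T$ gives the additive term. ∎
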